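# A CUBE ROOT LAW FOR MULTISTAGE STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We determine how the accuracy of a search for the minimum of a $d$-variate regression function depends on the number $k$ of stages in which $n$ noisy observations are taken. The function is strongly convex with Lipschitz gradient, and it is Hölder smooth of order $p>2$ at the point of minimum only. If $n$ exceeds a polynomial in $d$ and $k$ exceeds a multiple of $\log n$, the minimax mean squared error is of order
$$\Big(1+\frac{d}{k^3}\Big)^{1/p}\Big(\frac{d^2}{n}\Big)^{(p-1)/p},$$
up to a factor $(\log 2d)^{1/p}$. Thus about $d^{1/3}$ stages are necessary and sufficient for fully sequential accuracy, whereas $O(\log n)$ stages suffice for functions that are smooth everywhere. Recursions based on independent random perturbations lose the full factor $d^{1/p}$, whatever their kernel.

*AMS subject classifications.* 62L20, 62L05, 62C20.
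*Key words and phrases.* Stochastic approximation, multistage design, gradient estimation, pointwise smoothness, minimax risk.

**1. Introduction.** Let $f:\mathbb R^d\to\mathbb R$ be an unknown regression function with unique minimizer $\vartheta$. At any design point $x$ one can obtain a noisy value $f(x)+W$, and $n$ such observations are to be spent on estimating $\vartheta$. They are taken in $k$ stages. All design points of a stage must be fixed before any of its outcomes is seen. Response surface methods (Box and Wilson [3]) use few stages, while stochastic approximation (Kiefer and Wolfowitz [13]) uses a number proportional to $n$. This article determines what the additional stages are worth.

For functions smooth of order $p$, the best rate for the squared error is $n^{-(p-1)/p}$; see Fabian [11], Chen [5] and Polyak and Tsybakov [19]. Dippon [8] showed that an expansion of order $p$ at the single point $\vartheta$ is enough. He obtained the rate for a whole class of recursions
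$$X_{j+1}=X_j-\frac{a_j}{2c_j}K(\Delta_j)\big\{[f(X_j+c_j\Delta_j)+W_{j,1}]-[f(X_j-c_j\Delta_j)+W_{j,2}]\big\}\tag{1}$$
with a kernel $K$ and independent perturbations $\Delta_j$. The class includes the methods of [19] and of Spall [21]. For fixed $d$ and Hölder smooth $f$, the rate is also attainable in a bounded number of stages (Belitser, Ghosal and van Zanten [2]). To distinguish among these procedures, one has to follow the dependence on $d$.

This has been done for functions that are smooth of order $p$ everywhere. Akhavan, Chzhen, Pontil and Tsybakov [1] proved the upper bound $(d^2/n)^{(p-1)/p}$ for a method of type (1). Zhang et al. [22] and Loginov et al. [16] proved the matching lower bound, and [16] attains it in $O(\log n)$ stages. For smoothness at one point, the closest work is that of Lam, Li and Zhang [14] on gradient estimation with $p=3$ and fixed designs. Their upper and lower bounds differ by a power of $d$.

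We show that pointwise smoothness leads to a polynomial tradeoff between stages and observations, and we find its exponent (Theorem 1). Doubling the number of stages divides the risk by about $2^{3/p}$, until $k$ reaches $d^{1/3}$. The recursions (1) do not share in this gain (Theorem 2), because they adapt the center of the design but not the perturbations.

The source of the difficulty is that a bias $b$ in each directional derivative can become a bias $b\sqrt d$ in the gradient. This amplification is familiar from misspecified linear bandits [9, 15]. Our procedure removes it by induction on the dimension. A pilot estimate on a random subspace steers the perturbations along a path on which the bias averages out.

Several ingredients come from elsewhere. Steering by a running estimate to make an average of gradients small is related to Cutkosky, Mehta and Orabona [6]. Reweighting one Gaussian batch to imitate many sequential steps is due to Carmon et al. [4]. The pilot is revealed gradually through noise, as in stochastic localization [10], and its reuse is controlled by an information bound in the manner of Russo and Zou [20]. The lower bound hides a chain of random vectors, an idea from Nemirovski's work [17] on parallel nonsmooth optimization, where a cube root also appears. It also uses the radial cutoff of [22].

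Section 3 states the results, Section 4 describes the gradient estimate, and Section 5 contains the proofs.

**2. Notation.** We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $Hf$ for the Hessian of $f$. The density of $N(0,sI_d)$ is $\varphi_s$, and KL denotes Kullback–Leibler divergence. The numbers $p>2$, $0<\alpha<\beta$, $L>0$ and $\sigma>0$ are fixed and known, and $\mu=(\alpha+\beta)/2$. Unless stated otherwise, $C,C_1,\dots$ are positive constants depending only on these numbers, and $C$ may change from line to line. No such constant depends on $n$, $d$ or $k$.

**3. Minimax risk.** We work under the following conditions.

(A) $f$ is $\alpha$-strongly convex, $\nabla f$ is $\beta$-Lipschitz, and $\|\vartheta\|\le1$.

(B) There is a polynomial $q_f$ of degree less than $p$ with $|f(x)-q_f(x)|\le L\|x-\vartheta\|^p$ for all $x$.

(C) The observation errors are independent $N(0,\sigma^2)$ variables.

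Let $\mathcal F_d$ be the class of functions satisfying (A) and (B). A *$k$-stage procedure* has an independent random seed. At the start of each of at most $k$ stages, it chooses a finite list of design points as a measurable function of the seed and the earlier observations. The lengths of the lists may be random, but their sum is at most $n$. Define
$$R(n,d,k)=\inf\ \sup_{f\in\mathcal F_d}E\|\hat\vartheta-\vartheta\|^2,$$
where the infimum is over all $k$-stage procedures and all estimators $\hat\vartheta$.

THEOREM 1. *There is a constant $C$ such that the following hold for all $d\ge1$ and $n\ge Cd^C$.*

(a) *For every $k\ge1$,*
$$R(n,d,k)\ge \frac1C\Big(1+\frac{d}{k^3\log 2d}\Big)^{1/p}\Big(\frac{d^2}{n}\Big)^{(p-1)/p}.$$

(b) *For every $k\ge C\log n$,*
$$R(n,d,k)\le C\Big(1+\frac{d}{k^3}\Big)^{1/p}\Big(\frac{d^2}{n}\Big)^{(p-1)/p}.$$

In particular, $n^{(p-1)/p}R(n,d,n)$ is of order $d^{2-2/p}$ for large $n$. The next result should be compared with this value.

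THEOREM 2. *Fix $d$. Suppose that the $j$th observation is taken at $M_j+D_j$, where the sequence $(D_j)$ depends on the seed alone and $M_j$ may also depend on all earlier observations. Suppose that $j^{1/(2p)}M_j\to0$ in probability when the regression function is $f_0(x)=\mu\|x\|^2/2$. Then any estimators $\hat\vartheta_n$ based on the seed and the first $n$ observations satisfy*
$$\liminf_{n\to\infty}\ n^{(p-1)/p}\sup_{f\in\mathcal F_d}E\|\hat\vartheta_n-\vartheta\|^2\ge C^{-1}d^{2-1/p}.$$

REMARK 3. (a) The hypothesis of Theorem 2 holds for recursion (1) whenever Theorem 2 or Theorem 3 of [8] applies to $f_0$. For the latter, see Step 3 of its proof. Hence no choice of design $(\Delta,K)$ or of averaging weights in those theorems avoids the loss $d^{1/p}$.

(b) Condition (B) bounds the remainder of $f$, like the Hölder condition in [19], whereas [8] expands $\nabla f$. The functions in our lower bounds are infinitely differentiable and quadratic near $\vartheta$, so each of them is $p$-smooth in the sense of [8]. It is only (B) that is imposed uniformly over the class.

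(c) By (A), both theorems also hold for the loss $f(\hat\vartheta)-f(\vartheta)$.

(d) The functions in the proof of Theorem 2 satisfy $|f(x)-q_f(x)|\le L\|x\|^p$ and $\nabla f(0)=-\mu\vartheta$. With $p=3$ and $M_j=0$, that proof shows that the upper bound of order $d^{5/3}n^{-2/3}$ in [14] is sharp for large $n$ in the Euclidean case, among all fixed designs and all estimators.

(e) We do not know whether the logarithm in Theorem 1(a) can be removed. No attempt has been made to optimize the constants or the threshold $Cd^C$.

**4. Gradient estimation.** In this section $k$ may be any real number with $k\ge 1$.

4.1. *Directional measurements.* Fix $0<\omega<2$. An *oracle* for $v\in\mathbb R^d$ is a family of measurable functions $\phi_b$, $0<b\le1$, on the unit sphere such that
$$|\phi_b(u)-\langle v,u\rangle|\le b.$$
A *measurement* in direction $u$ with tolerance $b$ returns $\phi_b(u)$ plus a fresh centered normal error, whose variance is at most 1 and depends only on $(b,u)$. Its *price* is $b^{-\omega}$.

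A procedure has *accuracy* $\delta$ if its output $\hat v$ always lies in the unit ball and $E\|\hat v-v\|^2\le\delta^2$ for every $\|v\|\le1$ and every oracle for $v$. Bounds on stages and prices are meant to hold surely.

PROPOSITION 4. *Let $0<\delta\le1$ and $1\le k\le d^{1/3}$. There is a procedure of accuracy $\delta$ with at most $Ck$ stages and total price at most $Cd^2(d/k^3)^{\omega/2}$. It uses only tolerances $b\ge C^{-1}d^{-2}$. Here $C$ depends only on $\omega$ and $\delta$.*

4.2. *Lifting an estimate from a subspace.* Let $T\ge2$ be an integer such that $T^2$ divides $d$, and assume
$$\delta\le 1/T,\qquad \delta^{-4}\le k\le d^{1/3}.\tag{2}$$
Given a procedure of accuracy $\delta$ in dimension $d/T^2$, we construct a procedure in dimension $d$.

*The pilot.* Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of dimension $d/T^2$, and put $v'=(T/2)\Pi v$. On this subspace, the functions $(T/2)\phi_{2b/T}$ form an oracle for $v'$. One of its measurements is obtained by averaging $T^2$ original measurements, at a price of at most $T^{2+\omega}b^{-\omega}$. Run the given procedure to get $\hat v'$, and set
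$$h=2T\hat v'.$$
Then $\|h\|\le2T$.

*The main run.* Put
$$m=\lceil d^2\delta^{-6}\rceil,\qquad m_0=\delta^2m,\qquad N=\lceil m/k\rceil,\qquad \kappa=4N/m_0,$$
$$\Gamma=\delta^5k^{3/2},\qquad\gamma=\Gamma/m,\qquad\Lambda=\sqrt d/\delta,\qquad b=\delta^8(k^3/d)^{1/2},\qquad s_t=2-t/m.$$
Draw independent $\zeta_0,\dots,\zeta_{m-1}\sim N(0,I_d/m)$ and set $\eta_t=\gamma h+\zeta_t$. From now on the pilot is used only through $(\eta_t)$. Start at time 0 with $x_0=S_0=0$. A stage beginning at time $t'$ consists of three operations.

(i) Put $z=S_{t'}/(t'+m_0)$. For $t'\le t<\min(t'+N,m)$, define the planned centers
$$\hat x_t=x_{t'}+\sum_{i=t'}^{t-1}(\eta_i-\gamma z).$$
Draw independent $w_t\sim N(\hat x_t,s_tI_d)$. Measure in all directions $w_t/\|w_t\|$ with tolerance $b$, and let $y_t$ be the result multiplied by $\|w_t\|$.

(ii) For $t=t',t'+1,\dots$ compute
$$G_t=y_t\,\frac{\varphi_{s_t}(w_t-x_t)}{\varphi_{s_t}(w_t-\hat x_t)}\,\frac{w_t-x_t}{s_t},\qquad S_{t+1}=S_t+G_t,$$
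$$x_{t+1}=x_t+\eta_t-\gamma(z+\kappa G_t).\tag{3}$$
End the stage at the first time $t$ at which $t=\min(t'+N,m)$, or $\gamma\kappa\|S_t-S_{t'}\|>1$, or $\|x_t\|>\Lambda$. Discard the unused measurements, that is, those with index at least $t$.

(iii) Halt if $t=m$, or $\|x_t\|>\Lambda$, or $\|S_t\|/(t+m_0)>2/\delta$, or $\lfloor k\delta^{-2}\rfloor$ stages have been used. Otherwise begin a new stage at time $t$.

Let $\nu$ be the halting time. If $\nu=m$, the output is the projection of $S_m/m$ onto the unit ball. Otherwise it is 0.

In (3), the term $z$ drives the average bias to zero. The term $\kappa G_t$ damps the motion and thereby limits the number of stages.

LEMMA 5. *There is an absolute constant $A\ge2$ such that, under (2), this procedure has accuracy $A\delta$. The main run uses at most $k\delta^{-2}$ stages and $4d^2\delta^{-8}$ measurements.*

4.3. *Application to the regression function.* Finite differences provide an oracle with $\omega=2/(p-1)$. The requirement $\omega<2$ is exactly $p>2$.

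LEMMA 6. *Let $\iota>0$, $0<\varepsilon\le1$, $1\le k\le d^{1/3}$ and $x\in\mathbb R^d$. With at most $Ck$ stages and*
$$C\big\{d^{3+8/(p-2)}+d^2(d/k^3)^{1/(p-1)}\varepsilon^{-2p/(p-1)}\big\}$$
*observations, one can compute $Y$ such that $E\|Y-\nabla f(x)\|^2\le\iota^2\varepsilon^2$ for all $f\in\mathcal F_d$ with $\|x-\vartheta\|\le\varepsilon$. Here $C$ may also depend on $\iota$.*

**5. Proofs.**

PROOF OF LEMMA 5. All constants in this proof are absolute. The resource bounds follow from (iii) and $N\le2m/k$. From (2) we have
$$\kappa\le\frac{8}{\delta^2k}\le8\delta^2,\qquad\Gamma\le\delta^5\sqrt d,\qquad\Gamma\kappa\Lambda\le8\sqrt{kd},\qquad b\Lambda=\delta^2\Gamma.\tag{4}$$

Let $\mathcal G_t$ be generated by the pilot experiment and by the variables $\zeta_i,w_i,y_i$ used in the steps $i<t$. Discarded measurements never enter the recursion. Hence, given $\mathcal G_t$ and on $\{t<\nu\}$, the variables $w_t\sim N(\hat x_t,s_tI_d)$ and $\zeta_t\sim N(0,I_d/m)$ are independent, and the measurement error is fresh. Write $z_t$ for the value of $z$ in force at step $t$. On $\{t<\nu\}\in\mathcal G_t$,
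$$\|x_t-\hat x_t\|\le1,\qquad\|x_t\|\le\Lambda,\qquad\|z_t\|\le2/\delta.\tag{5}$$
All sums over $t$ below run over $0\le t<\nu$.

*Step 1. Moments.* Define
$$\rho(w)=\|w\|\phi_b(w/\|w\|)-\langle v,w\rangle,\qquad\Phi_t=\rho*\varphi_{s_t},\qquad e_t=\nabla\Phi_t(x_t).$$
Then $|\rho(w)|\le b\|w\|$. The density ratio in $G_t$ moves the center from $\hat x_t$ to $x_t$, so
$$E(G_t\mid\mathcal G_t)=v+e_t.$$
By (5), each fixed conditional moment of this ratio is bounded by an absolute constant. The same holds for $y_t/\Lambda$, and for $\langle w_t-x_t,u\rangle$ when $\|u\|=1$. Hölder's inequality gives
$$E(\langle G_t,u\rangle^4\mid\mathcal G_t)\le C\Lambda^4,\qquad E(\|G_t\|^2\mid\mathcal G_t)\le Cd\Lambda^2\le C\delta^2m_0.\tag{6}$$

Put $\Delta_t=\gamma(h-z_t-\kappa G_t)$, so that $x_{t+1}=x_t+\Delta_t+\zeta_t$. From (4)–(6), $\|h\|\le2/\delta$ and $m\ge d^2$, we obtain
$$E(\langle\Delta_t,u\rangle^4\mid\mathcal G_t)^{1/2}\le\frac{Ckd}{m^2}\le\frac{Ck}{dm},\qquad E(\|\Delta_t\|^4\mid\mathcal G_t)^{1/2}\le\frac{Ck}{m}.\tag{7}$$

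*Step 2. The smoothed error as a potential.* Let $Z\sim N(0,I_d)$. The $L^2$ norm of $\rho(x+\sqrt{s_t}Z)$ is at most $b(\|x\|+\sqrt{2d})$. We have
$$H\Phi_t(x)=s_t^{-1}E\big[\rho(x+\sqrt{s_t}Z)(ZZ^\top-I_d)\big],$$
and $Z^\top MZ$ has variance 2 for symmetric $M$ of Frobenius norm 1. Therefore the Frobenius norm of $H\Phi_t(x)$ is at most $\sqrt2\,b(\|x\|+\sqrt{2d})$. In the same way, using the third Hermite polynomial, every third derivative of $\Phi_t$ in a unit direction is at most $\sqrt6\,b(\|x\|+\sqrt{2d})$ in absolute value.

Since $s_t-s_{t+1}=1/m$, averaging $\Phi_{t+1}(x_{t+1})$ over $\zeta_t$ gives exactly $\Phi_t(x_t+\Delta_t)$. Expand this around $x_t$. By (7), the matrix $E(\Delta_t\Delta_t^\top\mid\mathcal G_t)$ has Frobenius norm at most $Ck/(m\sqrt d)$. The conditional means of the quadratic term and of the remainder are therefore bounded by
$$Cb\Lambda\frac{k}{m\sqrt d}\qquad\text{and}\qquad Cb\Lambda(k/m)^{3/2}.$$
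Both are at most $Cb\Lambda/m$, because $k^3\le d\le m$. Thus
$$E\big(\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)\mid\mathcal G_t\big)\le\gamma\langle e_t,h-z_t-\kappa(v+e_t)\rangle+Cb\Lambda/m.$$

By (5) and (7),
$$E\|x_\nu\|\le\Lambda+\Big(E\sum_t\|\Delta_t+\zeta_t\|^2\Big)^{1/2}\le C\Lambda.$$
Hence $|\Phi_0(0)|+E|\Phi_\nu(x_\nu)|\le Cb\Lambda$. Summing over $t$, dividing by $\Gamma$ and using (4) yields
$$\frac1mE\sum_t\langle e_t,z_t-h+\kappa(v+e_t)\rangle\le C\delta^2.\tag{8}$$

*Step 3. The running mean.* Let $U_t=S_t-(t+m_0)v$. If the $i$th stage runs from $t_i$ to $t_{i+1}$, put $V_i=U_{t_{i+1}}-U_{t_i}$. Define
$$\mathcal U=E\frac{\|U_\nu\|^2}{m(\nu+m_0)},\qquad\mathcal V=\frac{E\sum_i\|V_i\|^2}{mm_0},\qquad Q=\frac{S_\nu-\nu v}{m}.$$
These expectations are finite by (6). Since $Q=(U_\nu+m_0v)/m$,
$$E\|Q\|^2\le4\,\mathcal U+2\delta^4.\tag{9}$$

During the $i$th stage $z-v=U_{t_i}/(t_i+m_0)$, and hence
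$$2\langle z-v,V_i\rangle\ge\frac{\|U_{t_{i+1}}\|^2}{t_{i+1}+m_0}-\frac{\|U_{t_i}\|^2}{t_i+m_0}-\frac{\|V_i\|^2}{m_0}.$$
The vector $V_i$ is the sum over the stage of $e_t+\xi_t$, where the $\xi_t=G_t-v-e_t$ are martingale differences. Summing over the stages gives
$$\frac1mE\sum_t\langle e_t,z_t-v\rangle\ge\frac12(\mathcal U-\mathcal V-\delta^2).\tag{10}$$

Each stage has length at most $N$, and its endpoints are stopping times. The Cauchy–Schwarz inequality and orthogonality of the $\xi_t$ give
$$E\sum_i\|V_i\|^2\le2N\,E\sum_t\|e_t\|^2+2E\sum_t\|\xi_t\|^2.$$
Now use (6), $\kappa=4N/m_0\le8\delta^2$ and $\langle e_t,v+e_t\rangle\ge(\|e_t\|^2-1)/2$. It follows that
$$\frac\kappa mE\sum_t\langle e_t,v+e_t\rangle\ge\mathcal V-C\delta^2.\tag{11}$$

Finally, $h$ is $\mathcal G_0$-measurable, so $m^{-1}E\sum_t\langle e_t,h-v\rangle=E\langle Q,h-v\rangle$. Combining this with (8), (10) and (11), we arrive at
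$$\mathcal U+\mathcal V\le C\delta^2+2E\langle Q,h-v\rangle.\tag{12}$$

*Step 4. The error of the pilot is nearly orthogonal to $Q$.* Let $u=Q/\|Q\|$, or a fixed unit vector if $Q=0$. Let $\mathcal B$ be the event that
$$\big|T^2\|\Pi y\|^2-\|y\|^2\big|>\delta\|y\|^2$$
for some $y\in\{u,v,u+v,u-v\}$. For a fixed $y$, this inequality has probability at most $2\exp(-\delta^2d/(12T^2))$ by the Johnson–Lindenstrauss estimate ([7], Lemma 2.2).

Let $P'$ be the law of the experiment in which $\eta_t$ is replaced by $\zeta_t$. Under $P'$, the vector $u$ is independent of $\Pi$. Since $\delta^4d\ge\delta^{-8}\ge256$,
$$P'(\mathcal B)\le8e^{-\delta^4d/12}\le e^{-\delta^4d/14}.$$
The main run sees $h$ only through $(\eta_t)$. By data processing, the divergence of the true law of $(\Pi,u)$ from its law under $P'$ is at most
$$\Gamma^2E\|h\|^2/2\le2\delta^8d.$$
The inequality $P(\mathcal B)\log(1/P'(\mathcal B))\le\mathrm{KL}+\log2$ now gives $P(\mathcal B)\le C\delta^4$.

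Outside $\mathcal B$ we have $\|v'\|\le1$ and $T\|\Pi u\|\le2$, and polarization gives $|\langle u,T^2\Pi v-v\rangle|\le\delta$. Since $h-T^2\Pi v=2T(\hat v'-v')$ lies in the range of $\Pi$,
$$|\langle u,h-v\rangle|\le\delta+4\|\hat v'-v'\|\,\mathbb 1_{[\|v'\|\le1]}+3T\,\mathbb 1_{\mathcal B}.$$
The given procedure has accuracy $\delta$, and $T\le1/\delta$. Therefore $E\langle u,h-v\rangle^2\le C\delta^2$, and
$$E\langle Q,h-v\rangle\le C\delta(E\|Q\|^2)^{1/2}.$$
Together with (9) and (12), this proves
$$\mathcal U+\mathcal V+E\|Q\|^2\le C\delta^2.\tag{13}$$

*Step 5. Early halting.* There are three ways to halt before time $m$. We show that each has probability at most $C\delta^2$.

First, if $\|S_\nu\|/(\nu+m_0)>2/\delta$, then $\|U_\nu\|^2/(m(\nu+m_0))\ge1$. This has probability at most $\mathcal U$.

Second,
$$x_\nu=\sum_t\zeta_t+\gamma\sum_t(h-z_t)-\gamma\kappa S_\nu.$$
The first term has second moment at most $d$. The other two have norms at most $4\sqrt d$ and $8\sqrt d(\|Q\|+1)$. Thus $E\|x_\nu\|^2\le Cd$ and $P(\|x_\nu\|>\Lambda)\le C\delta^2$.

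Third, at most $k$ stages have full length $N$. Every other stage except the last satisfies $\gamma\kappa\|S_{t_{i+1}}-S_{t_i}\|>1$. The expected number of these is at most
$$2\gamma^2\kappa^2(mm_0\mathcal V+Nm)\le C\Gamma^2\kappa^2\delta^4\le Ck,$$
by (2), (4) and (13). By Markov's inequality, the limit of $\lfloor k\delta^{-2}\rfloor$ stages is reached with probability at most $C\delta^2$.

The output has error at most $\|Q\|$ if $\nu=m$, and at most 1 otherwise. The lemma follows from (13). □

PROOF OF PROPOSITION 4. Fix an integer $T$ with $T^{2-\omega}\ge2A^{24}$. In particular $T\ge A^{12}$. We may assume that $d$ is a power of $T^2$. Indeed, append zero coordinates to $v$, and answer a measurement by measuring along the original component of the direction and multiplying by the length of that component. This increases $d$ by a factor of at most $T^2$.

Put $\delta_0=\min(1/T,\delta/A)$ and
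$$d_j=dT^{-2j},\qquad k_j=kT^{-2j/3},\qquad\delta_j=\delta_0A^{-j},\qquad b_j=\delta_j^8(k^3/d)^{1/2}.$$
Note that $k_j^3/d_j=k^3/d$. Let $J$ be the first index with $k_J<\delta_J^{-4}$. For $j<J$, condition (2) holds for $(d_j,k_j,\delta_j)$, and $d_j\ge T^{12}$. Thus $d_J$ is a positive integer.

In dimension $d_J$, measure each coordinate $\lceil d_J\delta_J^{-2}\rceil$ times with tolerance $b_J$, average, and project onto the unit ball. This takes one stage. The mean squared error is at most $d_Jb_J^2+\delta_J^2\le2\delta_J^2$, so the accuracy is $A\delta_J$. Since $A\delta_{j+1}=\delta_j$, Lemma 5 gives accuracy $A\delta_j$ in dimension $d_j$ for $j=J-1,\dots,0$ in turn.

The number of stages is at most $1+\sum_jk_j\delta_j^{-2}\le Ck$. A measurement at level $j$ has original price at most $T^{(2+\omega)j}b_j^{-\omega}$. The total price is therefore at most
$$\sum_{j=0}^J4d_j^2\delta_j^{-8}\,T^{(2+\omega)j}b_j^{-\omega}\le4\delta_0^{-24}d^2(d/k^3)^{\omega/2}\sum_{j\ge0}\big(A^{24}T^{\omega-2}\big)^j,$$
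and the last sum is at most 2. The original tolerances used are $(2/T)^jb_j\ge\delta_0^8T^{-2j}d^{-1/2}\ge\delta_0^8d^{-3/2}$. □

PROOF OF LEMMA 6. Let $l=\lceil p/2\rceil$. As in [11] and [8], solve the Vandermonde system $\sum_{j=1}^l\lambda_j(j/l)^{2i-1}=\mathbb 1_{[i=1]}$, $1\le i\le l$. For unit vectors $u$ and $c>0$, put
$$D_c(u)=\frac1{2c}\sum_{j=1}^l\lambda_j\{f(x+cju/l)-f(x-cju/l)\}.$$
This formula differentiates polynomials of degree at most $2l$ exactly. Conditions (A) and (B) give
$$|D_c(u)-\langle\nabla f(x),u\rangle|\le C_1c,\qquad|D_c(u)-\langle\nabla q_f(x),u\rangle|\le C_1\max(c,\varepsilon)^p/c.\tag{14}$$
Taking $c=\varepsilon^{p/2}$ shows that $\|\nabla f(x)-\nabla q_f(x)\|\le2C_1\varepsilon^{p/2}$. Each $D_c(u)$ can be estimated from $2l$ observations, with centered normal error of variance at most $C/c^2$.

Suppose first that $\varepsilon^{p-2}\le1/(C_2d^2)$, where $C_2$ is sufficiently large. Then $\|\nabla f(x)-\nabla q_f(x)\|\le\min(\iota/2,\beta)\varepsilon$, and $v=\nabla q_f(x)/(2\beta\varepsilon)$ has norm at most 1.

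Apply Proposition 4 with $\omega=2/(p-1)$ and $\delta=\min(1,\iota/(4\beta))$. For each tolerance $b$ it requests, take
$$c=(2\beta\varepsilon b/C_1)^{1/(p-1)},\qquad\phi_b=D_c/(2\beta\varepsilon).$$
Since $b\ge C^{-1}d^{-2}$ and $C_2$ is large, we have $c\ge\varepsilon$. By (14), $\phi_b$ has tolerance $b$. Reducing the variance to at most 1 by repetition takes at most $C\varepsilon^{-2p/(p-1)}b^{-\omega}$ observations. Then $Y=2\beta\varepsilon\hat v$ has the stated properties.

If $\varepsilon^{p-2}>1/(C_2d^2)$, estimate $D_c$ along each coordinate axis with $c=\iota\varepsilon/(2C_1\sqrt d)$ and variance at most $\iota^2\varepsilon^2/(2d)$. By (14), this gives the required accuracy. It takes one stage and at most $Cd^3\varepsilon^{-4}\le Cd^{3+8/(p-2)}$ observations. □

PROOF OF THEOREM 1(b). Put $\lambda=1-\alpha/(2\beta)$ and $\iota=\alpha/12$. Let an integer $I\ge0$ and a number $k'\in[1,d^{1/3}]$ be given; they are chosen below. Set
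$$\varepsilon_i=\lambda^{I-i},\qquad k_i=\max(1,k'\lambda^{i/3}).$$
Start at $x=0$ and perform the following step for $i=I,\dots,1$.

Run $\lceil 24i\log(1/\lambda)\rceil$ independent copies of the procedure of Lemma 6 in parallel, with parameters $(\varepsilon_i,k_i)$. As in [18], select an output that lies within $4\iota\varepsilon_i$ of more than half of the outputs, or take 0 if there is none. Project it onto the ball of radius $\beta\varepsilon_i$, call the result $Y$, and replace $x$ by $x-Y/\beta$.

Suppose that $\|x-\vartheta\|\le\varepsilon_i$ before the step. Each copy has error at most $2\iota\varepsilon_i$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies do so, except with probability $\lambda^{3i}$. In that case $\|Y-\nabla f(x)\|\le\alpha\varepsilon_i/2$. By (A),
$$\|x-\nabla f(x)/\beta-\vartheta\|\le(1-\alpha/\beta)\|x-\vartheta\|,$$
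so the new point is within $\varepsilon_{i-1}$ of $\vartheta$.

Step $i$ always moves $x$ by at most $\varepsilon_i$. If the first failure occurs at step $i$, the final error is therefore at most $C\varepsilon_i$. Hence the risk is at most
$$\varepsilon_0^2+C\sum_i\lambda^{3i}\varepsilon_i^2\le C\varepsilon_0^2.$$

Summing the bounds of Lemma 6, we find that the procedure uses at most $C_3(I+k')$ stages and
$$C_3I^2d^{3+8/(p-2)}+C_3d^2(d/k'^3)^{1/(p-1)}\varepsilon_0^{-2p/(p-1)}$$
observations. Choose $k'=\min(k/(2C_3),d^{1/3})$, and let $I$ be the largest integer for which the second term is at most $n/2$. Then $I\le C\log n$. If the constant in the theorem is large enough, then $k'\ge1$, $I\ge0$, the first term is at most $n/2$, and at most $k$ stages are used. By maximality of $I$,
$$\varepsilon_0^2\le C(d/k'^3)^{1/p}(d^2/n)^{(p-1)/p}.\qquad\square$$

PROOF OF THEOREM 1(a). *Step 1. From profiles to regression functions.* Let $B\ge1$ and $\theta\in\mathbb R^d$. Let $G$ be a smooth function with
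$$|G(z)-\langle\theta,z\rangle|\le B\|z\|^2\,\mathbb 1_{[\|z\|>1]},\qquad\|\theta\|+\sup_z\|HG(z)\|\le C_4d^{C_4}.\tag{15}$$
Define $r>0$ by $\sigma\sqrt{d/n}\,B=L(r/2)^p$, and put
$$f(x)=\frac\mu2\|x\|^2-\sigma\sqrt{d/n}\;G(x/r).\tag{16}$$
For $j=1,2$ we have $\sigma\sqrt{d/n}\,r^{-j}\le C(d/n)^{(p-j)/(2p)}$. Consequently, for $n\ge Cd^C$, the Hessian of $f$ lies between $\alpha I_d$ and $\beta I_d$, and the minimizer is
$$\vartheta=\frac{\sigma\sqrt{d/n}}{\mu r}\,\theta,\qquad\|\vartheta\|\le\min(1,r/2).$$

Let $q_f$ be the quadratic that agrees with $f$ for $\|x\|\le r$. For $\|x\|>r$,
$$|f(x)-q_f(x)|\le L(\|x\|/2)^p\le L\|x-\vartheta\|^p.$$
Thus $f\in\mathcal F_d$. Rescaling an estimator $\hat\vartheta$ gives an estimator $\hat\theta$ with
$$\|\hat\vartheta-\vartheta\|^2\ge\frac1C\Big(\frac d{B^2}\Big)^{1/p}\Big(\frac{d^2}n\Big)^{(p-1)/p}\frac{\|\hat\theta-\theta\|^2}{d}.\tag{17}$$

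*Step 2. A chain of decoys.* Fix a smooth odd function $\psi$ with $|\psi|\le2$, $0\le\psi'\le1$, bounded $\psi''$, and $\psi(y)=y$ for $|y|\le1$. Let $\chi(z)\in[0,1]$ be a fixed smooth function of $\|z\|$ that equals 0 for $\|z\|\le1$ and 1 for $\|z\|\ge2$.

Given $\tau\ge1$, vectors $a_1,\dots,a_k$ and $a_{k+1}=\theta$, define for $z\ne0$
$$F_{k+1}(z)=\langle\theta,z\rangle,\qquad F_i(z)=F_{i+1}(z)+\tau\|z\|^2\,\psi\Big(\frac{\langle a_i,z\rangle-F_{i+1}(z)}{\tau\|z\|^2}\Big),\tag{18}$$
and let
$$G(z)=(1-\chi(z))\langle\theta,z\rangle+\chi(z)F_1(z).\tag{19}$$
The first part of (15) holds with $B=2k\tau$.

To bound the Hessian, put $\bar a=\max(1,\|a_1\|,\dots,\|a_{k+1}\|)$ and
$$\ell_i=\frac{\langle a_i,z\rangle}{\tau\|z\|^2},\qquad\tilde F_i=\frac{F_i}{\tau\|z\|^2}.$$
For $\|z\|\ge1$ and $j\le2$, the $j$th derivative of $\ell_i$ has norm at most $C\bar a\|z\|^{-1-j}$. We have $\tilde F_i=\tilde F_{i+1}+\psi(\ell_i-\tilde F_{i+1})$. Hence $\tilde F_i$ is a convex combination of $\tilde F_{i+1}$ and $\ell_i$, and the same is true of the gradients. The Hessian is such a combination plus a term of norm at most $C\bar a^2\|z\|^{-4}$. Thus $\|H\tilde F_1\|\le Ck\bar a^2\|z\|^{-3}$, and the product rule gives
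$$\sup_z\|HG(z)\|\le C\tau k\bar a^2.\tag{20}$$

Assume for now that $k\le d$. Let $\theta,g_1,\dots,g_k$ be independent $N(0,I_d)$ vectors, and put
$$a_i=\theta+\sqrt k\,g_i,\qquad\tau=C_5\sqrt{k\log2d},$$
where $C_5$ is a large absolute constant. By Markov's inequality, $\|\theta\|\le4\sqrt d$ and $\bar a\le6d^{3/2}$ with probability at least $7/8$. On this event (15) holds, so $f\in\mathcal F_d$.

*Step 3. Each stage uncovers only one decoy.* Define $G^{(i)}$ as in (19), but start the recursion (18) at index $i$ with $\langle a_i,z\rangle$ in place of $F_i$. In the *ideal experiment*, the observations of stage $i$ are generated from (16) with $G^{(i)}$ in place of $G$. In that experiment, the list of design points of stage $i$ is independent of $g_i,\dots,g_k$.

The map from $F_{j+1}(z)$ to $F_j(z)$ in (18) is 1-Lipschitz. Hence
$$|G(z)-G^{(i)}(z)|\le\chi(z)\,|F_i(z)-\langle a_i,z\rangle|.$$
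Let $M=2\sqrt k\max_{i\le j\le k}|\langle g_j,z\rangle|$. By the convex combination property, both $F_{i+1}(z)$ and $F_i(z)$ are within $M$ of $\langle a_i,z\rangle$. Moreover, $F_i(z)=\langle a_i,z\rangle$ if $M\le\tau\|z\|^2$. For fixed $\|z\|\ge1$, the normal tail bound therefore gives
$$E\big(G(z)-G^{(i)}(z)\big)^2\le E\,M^2\mathbb 1_{[M>\tau\|z\|^2]}\le Ck^2\|z\|^2(2d)^{-C_5^2\|z\|^2/16}\le\frac1{100d}$$
if $C_5$ is large. For $\|z\|<1$ the difference vanishes.

Consider the joint laws of $(\theta,a_1,\dots,a_k)$, the seed and the data. By the chain rule and the independence noted above,
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le n\cdot\frac{\sigma^2d/n}{2\sigma^2}\cdot\frac1{100d}=\frac1{200}.$$
By Pinsker's inequality, their total variation distance is at most $1/20$.

*Step 4. The ideal experiment.* Reveal all of $a_1,\dots,a_k$ to the estimator. Given these vectors, $\theta$ is normal with precision matrix $2I_d$. The ideal observations depend further on $\theta$ only through the linear term $(1-\chi(z))\langle\theta,z\rangle$. If the design points are $rz_j$, the posterior of $\theta$ is therefore normal with precision
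$$2I_d+\frac dn\sum_j(1-\chi(z_j))^2z_jz_j^\top.$$
This matrix has trace at most $6d$, hence determinant at most $6^d$. So the posterior density is at most 1.

A ball of radius $\sqrt d/50$ has volume at most $(\sqrt{2\pi e}/50)^d\le1/10$. Thus $\|\hat\theta-\theta\|\le\sqrt d/50$ has ideal probability at most $1/10$. In the real experiment, the events $f\in\mathcal F_d$ and $\|\hat\theta-\theta\|>\sqrt d/50$ then occur together with probability at least $1/2$. By (17),
$$R(n,d,k)\ge C^{-1}(d/B^2)^{1/p}(d^2/n)^{(p-1)/p},\tag{21}$$
where $B^2=4C_5^2k^3\log2d$.

Finally, for arbitrary $k$, use the profile $G(z)=(1-\chi(z))\langle\theta,z\rangle$ of [22], with $\theta\sim N(0,I_d)$. It satisfies (15) with $B=4\sqrt d$ whenever $\|\theta\|\le4\sqrt d$. The real experiment is now linear in $\theta$, and the posterior precision has trace at most $5d$. The same argument gives (21) with $B=4\sqrt d$. The larger of the two bounds proves the assertion. □

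PROOF OF THEOREM 2. Use (18) and (19) with $k=\tau=1$ and $a_1=0$, so that $B=2$ and
$$G_\theta(z)=\langle\theta,z\rangle-\chi(z)\|z\|^2\psi\big(\langle\theta,z\rangle/\|z\|^2\big).$$
Let the coordinates of $\theta$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. By (20), all the functions (16) belong to $\mathcal F_d$ for large $n$. The scale $r$ is a multiple of $n^{-1/(2p)}$, with a factor depending on $d$.

Put $z_j=(M_j+D_j)/r$. The likelihood is smooth in $\theta$, and each coordinate of the prior has Fisher information $\pi^2$. The van Trees inequality [12] bounds the Bayes risk from below by $d^2$ divided by the sum of the traces of the prior and expected Fisher information matrices. Here this reads
$$E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\pi^2d+(d/n)\sum_{j\le n}E\|\nabla_\theta G_\theta(z_j)\|^2}.\tag{22}$$

We have
$$\nabla_\theta G_\theta(z)=z\big\{1-\chi(z)\psi'\big(\langle\theta,z\rangle/\|z\|^2\big)\big\}.$$
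This has norm at most $\|z\|$. For $\|z\|>2$, it vanishes unless $\|z\|<|\langle\theta,z/\|z\|\rangle|\le\sqrt d$.

If $\|z_j\|>2$ and $\|M_j\|\le r/\sqrt d$, then $D_j\ne0$, and the unit vectors in the directions of $z_j$ and $D_j$ differ by at most $1/\sqrt d$. Since $D_j$ is independent of $\theta$, it follows that
$$E\|\nabla_\theta G_\theta(z_j)\|^2\le8+d\,P(\|M_j\|>r/\sqrt d).\tag{23}$$

Under $f_0$, the average over $j\le n$ of the probabilities in (23) tends to 0 by hypothesis. The functions $G_\theta$ vanish for $\|z\|\ge\max(2,\sqrt d)$, so they are bounded by a number $\bar G$ depending only on $d$. The likelihood ratio of (16) with respect to $f_0$ therefore has second moment at most $\exp(d\bar G^2)$, uniformly in $n$ and $\theta$. By the Cauchy–Schwarz inequality, the average also tends to 0 under the prior mixture.

Now (22) and (23) give $\liminf_nE\|\hat\theta-\theta\|^2\ge d/(\pi^2+8)$. Inequality (17) with $B=2$ completes the proof. □
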